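\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\vep}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\de}{\delta}
\newcommand{\est}{\widehat{\boldsymbol{\lambda}}_n}
\newcommand{\fl}[1]{\left\lfloor #1\right\rfloor}
\newcommand{\ce}[1]{\left\lceil #1\right\rceil}

\begin{document}

\title{\bf Exact Minimum Sample Size for Estimation of Poisson Parameters from a Bounded Number of Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We locate the worst-case coverage probability of the sample mean as an estimator of a Poisson parameter in an interval $[a,b]$. For sample size $n$, the known exact method searches about $2n(b-a)$ parameter values. We show that three explicit values suffice for a margin of absolute error, five for a margin of relative error, and seven for a mixed margin, whatever the sample size, the margins and the interval. Under mild explicit conditions these numbers fall to two, two and three. For small margins we deduce that a bounded number of evaluations determines the minimum sample size itself, and that a closed formula gives it exactly outside a set of margins of density zero.
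\end{abstract}

\section{Introduction}

Planning an experiment that counts random events requires a decision on how many observations to take. Let $X_1,\dots,X_n$ be independent Poisson random variables with common mean $\lm$, and let $\est=\frac1n\sum_{i=1}^nX_i$. The coverage probability is the probability that the error of $\est$ is smaller than a given margin. The minimum sample size is the least $n$ for which this probability exceeds $1-\de$ at every $\lm$ in a given interval $[a,b]$.

Chen \cite{Chen} showed that the coverage probability is smallest at $a$, at $b$, or at one of its jumps. This makes exact computation possible, at the price of about $2n(b-a)$ evaluations for each $n$ that is tried. The reduction has been extended to random intervals \cite{ChenRI}, to range-preserving estimators \cite{Gamrot,CC12}, and to general discrete families with a unimodality property \cite{CC12}; see also \cite{CC16}. In all versions known to us, the number of candidates grows linearly with $n$. An explicit formula for a sufficient sample size is given in \cite{ChenF}, but it does not identify the minimum. This leaves the following question.

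\bigskip

{\it Where in $[a,b]$ is the coverage probability smallest, and can the minimum sample size be found with a number of evaluations that stays bounded as the margin of error shrinks?}

\bigskip

We answer both parts. Sections 2, 3 and 4 replace the candidate sets of \cite[Theorems 1--3]{Chen} by explicit sets of bounded size, for absolute, relative and mixed error respectively. Section 5 gives formulae for the minimum sample size, and Section 6 concludes. All proofs are in the Appendices.

Besides Chen's reduction, the proofs build on ideas from the study of single Poisson and gamma tails by Anderson and Samuels \cite{AS}, Chojnacki \cite{Choj}, Pinelis \cite{Pinelis}, and Sun, Hu and Sun \cite{SHS}. We indicate where these enter, and prove every inequality that we use. The main difficulty is relative error, where the two tails can move in opposite directions from one jump to the next and must be compared with each other.

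We write $\fl{\cdot}$ and $\ce{\cdot}$ for the floor and ceiling functions, and $\Phi$ for the standard normal distribution function. When $b=\infty$, the interval $[a,b]$ means $[a,\infty)$.

\section{Control of Absolute Error}

For a margin $\vep$ of absolute error, the requirement is that $\Pr\{|\est-\lm|<\vep\}>1-\de$ on $[a,b]$. The worst case lies within $1/n$ of $b$.

\begin{theorem}\label{T1}
Let $\vep>0$, $0\le a<b<\infty$ and $n\ge1$. Put
\[
w=\ce{2n\vep},\qquad \ell=\fl{n(b-\vep)},\qquad
\lm_1=\frac{\ell}{n}+\vep,\qquad \lm_2=\frac{\fl{n(b+\vep)}}{n}-\vep .
\]
\begin{enumerate}
\item[(i)] The minimum of $\Pr\{|\est-\lm|<\vep\}$ over $\lm\in[a,b]$ is attained at one of the three points $b$, $\max\{a,\lm_1\}$, $\max\{a,\lm_2\}$.
\item[(ii)] If $n\vep>1$, it is attained at one of the two points $b$, $\max\{a,\lm_*\}$, where
\[
\lm_*=\begin{cases}
\lm_1&\text{if }\lm_2<\lm_1,\ \ell\ge0\text{ and }(n\lm_1)^{w-1}\le(\ell+w-1)!/\ell!,\\
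\lm_2&\text{otherwise.}
\end{cases}
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix A. Neither point in (ii) can be omitted. Take $n=2$, $\vep=3/4$ and $a=0$. For both $b=0.5$ and $b=0.7$ we have $\lm_*=1/4$, with coverage probability $1.5e^{-0.5}\approx0.910$. The coverage probabilities at $b$ are $2.5e^{-1}\approx0.920$ and $3.38e^{-1.4}\approx0.833$ respectively.

\section{Control of Relative Error}

For a margin $\vep$ of relative error, the requirement is that $\Pr\{|\est-\lm|<\vep\lm\}>1-\de$ on $[a,b]$. The values at the jumps now oscillate, and the worst jump can be separated from $a$ by order $1/\vep$ other jumps. It can still be located explicitly.

\begin{theorem}\label{T2}
Let $0<\vep<1$, $0<a<b\le\infty$ and $n\ge1$. Put
\[
w=\ce{\frac{2\vep}{1-\vep}\ce{na(1-\vep)}},\qquad
b_n=\frac1{n(1+\vep)}\fl{\frac{w(1+\vep)}{2\vep}},\qquad \beta=\min\{b,b_n\}.
\]
Then $a\le b_n<a+\frac{1+\vep}{2n\vep(1-\vep)}$, and the following hold.
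\begin{enumerate}
\item[(i)] The minimum of $\Pr\{|\est-\lm|<\vep\lm\}$ over $\lm\in[a,b]$ is attained in the set
\[
\left\{a,\ \beta,\ \frac{\ce{na(1+\vep)}}{n(1+\vep)},\ \frac{\fl{n\beta(1+\vep)}}{n(1+\vep)},\ \frac{\fl{n\beta(1-\vep)}}{n(1-\vep)}\right\}\cap[a,\beta],
\]
which has at most five elements.
\item[(ii)] If $na\vep>7/2$ and $b\ge b_n$, it is attained at one of the two points $\frac{\ce{na(1+\vep)}}{n(1+\vep)}$, $b_n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix B. For comparison, the Chernoff truncation in \cite[Section 4]{Chen} removes the dependence on $b$ but leaves order $\vep^{-2}$ candidates.

Theorem \ref{T2} also simplifies the search over $n$. If $n\ge\frac{1+\vep}{2\vep(1-\vep)(b-a)}$, the minimum over $[a,b]$ equals the minimum over $[a,\infty)$. Since the coverage probability depends on $n$ and $\lm$ only through $n\lm$, this minimum is nondecreasing in $n$. Bisection is therefore valid in that range of $n$.

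\section{Control of Absolute or Relative Error}

Under the mixed criterion, the coverage probability is
\begin{equation}\label{mixed}
\Pr\left\{|\est-\lm|<\max\{\vep_a,\vep_r\lm\}\right\}.
\end{equation}

\begin{theorem}\label{T3}
Let $\vep_a>0$, $0<\vep_r<1$, $\lm_0=\vep_a/\vep_r$ and $0\le a<\lm_0<b\le\infty$. Apply the definitions of Theorem \ref{T1} to $[a,\lm_0]$ with margin $\vep_a$, and those of Theorem \ref{T2} to $[\lm_0,b]$ with margin $\vep_r$.
\begin{enumerate}
\item[(i)] The minimum of \eqref{mixed} over $\lm\in[a,b]$ is attained in the union of the sets in Theorems \ref{T1}(i) and \ref{T2}(i), which has at most seven elements.
\item[(ii)] If $n\vep_a>7/2$ and $b\ge b_n$, it is attained at one of the three points
\[
\max\{a,\lm_*\},\qquad \frac{\ce{n\lm_0(1+\vep_r)}}{n(1+\vep_r)},\qquad b_n .
\]
\end{enumerate}
\end{theorem}

Indeed, \eqref{mixed} is the coverage probability for absolute error on $[a,\lm_0]$ and for relative error on $[\lm_0,b]$. The two candidate sets share the point $\lm_0$, which gives (i). For (ii), Theorem \ref{T1}(ii) leaves $\max\{a,\lm_*\}$ and $\lm_0$ from the first interval. Theorem \ref{T2}(ii) applies to the second interval, and this interval contains $\lm_0$.

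\section{Formulae for the Minimum Sample Size}

Fix $\de\in(0,1)$ and $0\le a<b<\infty$, with $a>0$ in the case of relative error. Under the mixed criterion, fix also $\lm_0=\vep_a/\vep_r\in(a,b)$ and write $\vep=\vep_r$. Let $z=\Phi^{-1}(1-\de/2)$, and define a number $\tau$ and integers $N_k$ as follows.
\[
\begin{array}{lll}
\text{Absolute error:}&\tau=\dfrac{2bz^2}{\vep},&N_k=\fl{\dfrac{k}{2\vep}}+1.\\[3ex]
\text{Relative error:}&\tau=\dfrac{2z^2}{\vep},&N_k=\fl{\dfrac1{a(1+\vep)}\fl{\dfrac{(k+1)(1+\vep)}{2\vep}}}+1.\\[3ex]
\text{Mixed error:}&\tau=\dfrac{2z^2}{\vep_r},&N_k=\fl{\dfrac{k+1}{2\vep_a}}+1.
\end{array}
\]

\begin{theorem}\label{T4}
For each criterion there are constants $K,\vep_0>0$, depending only on the fixed parameters, with the following properties. Let $0<\vep<\vep_0$, and let $j$ be an integer nearest to $\tau$.
\begin{enumerate}
\item[(i)] If $|\tau-j|>K\vep$, the minimum sample size is exactly $N_{\lceil\tau\rceil}$.
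\item[(ii)] In every case, the minimum sample size is within $K$ of $N_j$ or of $N_{j+1}$. For relative error it equals $N_j$ or $N_{j+1}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix C. Unlike Theorems \ref{T1}--\ref{T3}, this result is restricted to small margins, and we do not give numerical values for $K$ and $\vep_0$.

For each $j$, the margins excluded from (i) have measure $O(j^{-3})$. Hence those in $(0,t)$ have measure $O(t^2)$. By (ii) and Theorems \ref{T1}--\ref{T3}, the total number of evaluations needed is $O(1)$ as $\vep\to0$, with no exceptions. Evaluating the candidate sets of \cite{Chen} for $n=2,3,\dots$ takes order $\vep^{-4}$ evaluations, and the last $n$ alone takes order $\vep^{-2}$.

\section{Conclusion}

Under each of the three error criteria, the worst-case coverage probability for a Poisson parameter is attained in an explicit set whose size is bounded by an absolute constant. For small margins the search over sample sizes is bounded as well, and for most of them a closed formula replaces it.

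\appendix

\section{Proof of Theorem \ref{T1}}

We work with $\mu=n\lm$, the mean of $\sum_iX_i$, and put $A=na$, $B=nb$. Let $p_k(\mu)=e^{-\mu}\mu^k/k!$ for $k\ge0$, and $p_k=0$ for $k<0$. A \emph{window} is a pair of integers $l<u$. For a window we write
\[
S_{l,u}=\sum_{l<k<u}p_k,\qquad w=u-l,\qquad m=w-1,\qquad c=\frac{l+u}2,
\]
and call $w$ its \emph{width}. Since $p_k'=p_{k-1}-p_k$,
\begin{equation}\label{ident}
S_{l,u}'=p_l-p_{u-1},\qquad S_{l,u}=S_{l+1,u+1}+S_{l+1,u+1}' .
\end{equation}
For $w\ge2$, put $G_{l,u}=((u-1)!/l!)^{1/m}$ if $l\ge0$, and $G_{l,u}=0$ if $l<0$.

Let $r=n\vep$ for absolute error and $r=\vep\mu$ for relative error. The coverage probability is $C(\mu)=S_{l,u}(\mu)$, where $(l,u)=(\fl{\mu-r},\ce{\mu+r})$ is the \emph{window at $\mu$}. This window satisfies
\begin{equation}\label{window}
|\mu-c|<\tfrac12,\qquad 2r\le w<2r+2 .
\end{equation}
We call $\mu$ a \emph{breakpoint} if $\mu-r$ or $\mu+r$ is an integer. The unimodality in Lemma \ref{shape} and the reduction in Lemma \ref{reduce} are due to Chen \cite{Chen}.

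\begin{lemma}\label{shape}
Let $w\ge2$ and $G=G_{l,u}$. Then $S_{l,u}$ is nondecreasing on $[0,G]$ and nonincreasing on $[G,\infty)$. If $l\ge0$, then $G^2\le c^2-w(w-2)/12$, and there is a constant $\kappa>0$ such that
\begin{equation}\label{sinh}
S_{l,u}'(t)=\kappa\,e^{-t}t^{c-1/2}\sinh\left(\frac m2\ln\frac Gt\right),\qquad t>0 .
\end{equation}
\end{lemma}

\begin{proof}
If $l<0$, then $S_{l,u}'=-p_{u-1}\le0$. If $l\ge0$, then $S_{l,u}'(t)=p_l(t)(1-(t/G)^m)$, which gives \eqref{sinh} and the monotonicity. Finally, $G^2$ is the geometric mean of the $m$ numbers $k(2c-k)=c^2-(k-c)^2$, $l<k<u$. Their arithmetic mean is $c^2-(m^2-1)/12$.
\end{proof}

\begin{lemma}\label{reduce}
The minimum of $C$ over a compact interval is attained at an endpoint or at a breakpoint.
\end{lemma}

\begin{proof}
On an open interval without breakpoints the window $(l,u)$ is constant. By continuity, $l\le\mu-r$ and $\mu+r\le u$ at both ends, so $C\le S_{l,u}$ there. Now apply Lemma \ref{shape}, noting that $S_{l,u}=0$ if $w=1$.
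\end{proof}

\begin{lemma}\label{reflect}
Let $l\ge0$, $w\ge2$ and $0<\mu\le\nu$. If $\mu\nu\ge G_{l,u}^2$ and $\mu+\nu\le2c+1$, then $S_{l,u}(\nu)\le S_{l,u}(\mu)$.
\end{lemma}

\begin{proof}
Write $\mu=He^{-h}$ and $\nu=He^h$, so that $H\ge G_{l,u}$. Substituting $t=He^x$ in \eqref{sinh} gives
\[
S_{l,u}(\mu)-S_{l,u}(\nu)\ge\kappa H^{c+1/2}\int_{-h}^h e^{q(x)}\sinh\frac{mx}2\,dx,
\qquad q(x)=\left(c+\tfrac12\right)x-He^x .
\]
For $0\le x\le h$ we have $2H\sinh x\le2xH\cosh h=x(\mu+\nu)\le(2c+1)x$. Thus $q(x)\ge q(-x)$, and the integral is nonnegative.
\end{proof}

The case $w\ge3$ of the next lemma also follows from the monotonicity of centered gamma tails \cite{Choj,Pinelis}.

\begin{lemma}\label{shift}
If $\mu\ge0$ and $|\mu-c|\le\frac12$, then $S_{l+1,u+1}(\mu+1)\le S_{l,u}(\mu)$.
\end{lemma}

\begin{proof}
Both sides vanish if $w=1$. If $w\ge3$, then $[\mu,\mu+1]\subseteq[l+1,u]$. On $[\mu,\mu+1]$, therefore, $p_{l+1}$ is nonincreasing and $p_u$ is nondecreasing, so $f=S_{l+1,u+1}$ is concave. By \eqref{ident}, $f(\mu+1)\le f(\mu)+f'(\mu)=S_{l,u}(\mu)$.

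If $w=2$, then $c$ is a nonnegative integer and the claim is $p_{c+1}(\mu+1)\le p_c(\mu)$. For $c=0$ this reads $\mu+1\le e$. For $c\ge1$, let $q(\mu)=\ln(p_{c+1}(\mu+1)/p_c(\mu))$. Then
\[
q(c)=c\ln\left(1+\frac1c\right)-1\le-\frac1{2c+2},\qquad q'(\mu)=\frac{\mu-c}{\mu(\mu+1)},
\]
where we used $\ln(1+\frac1c)\le\frac12(\frac1c+\frac1{c+1})$. Hence $q(\mu)\le-\frac1{2c+2}+\frac1{8c^2-2}<0$.
\end{proof}

We can now prove the theorem. With $r=n\vep$, put $w=\ce{2r}$ and $d=w/2-r\in[0,\frac12)$. The breakpoints form two families, $l+r$ and $l+w-r$, indexed by integers $l$. Both points with index $l$ have the window $(l,l+w)$, and they equal $c-d$ and $c+d$ respectively. By Lemma \ref{shift}, $C$ is nonincreasing along the nonnegative members of each family. The last members not exceeding $B$ are $x=n\lm_1$ and $y=n\lm_2$, and both lie in $(B-1,B]$.

Suppose $x,y\ge A$. Since $C(0)=1$, Lemma \ref{reduce} shows that the minimum over $[0,B]$ is attained at $B$, $x$ or $y$, and these points lie in $[A,B]$. If instead $\min\{x,y\}<A$, then $B-A<1$. In that case $[A,B]$ contains no breakpoint other than possibly $x$ or $y$, and $A$ is one of the listed points. This proves (i).

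For (ii) we have $w\ge3$. Let $(l,u)=(\ell,\ell+w)$ and $G=G_{l,u}$. Then $x=c-d$, and $y$ is either $c+d$ or $c+d-1$. Put $\bar x=\max\{A,x\}$ and $\bar y=\max\{A,y\}$. There are three cases.

\emph{Case 1: $y=c+d$.} The window is $(l,u)$ on $[x,y]\cap[0,\infty)$. If $l<0$, then $S_{l,u}$ is nonincreasing. If $l\ge0$, then $xy>c^2-\frac14\ge G^2$, and Lemmas \ref{reflect} and \ref{shape} show that $S_{l,u}\ge S_{l,u}(y)$ on $[x,y]$. Either way $C(\bar x)\ge C(\bar y)$.

\emph{Case 2: $y=c+d-1$, and $l<0$ or $x>G$.} Here $B<c+d$, so on $[\bar x,B]$ the function $C$ equals $S_{l,u}$ and is nonincreasing. Thus $C(\bar x)\ge C(B)$.

\emph{Case 3: $y=c+d-1$, $l\ge0$ and $x\le G$.} This is the case $\lm_*=\lm_1$. We may assume $A<x$, since otherwise $\bar x=\bar y$. Then $G_{l-1,u-1}\le c-1\le y\le\bar y<x$. By Lemma \ref{shape} and \eqref{ident},
\[
C(\bar y)\ge S_{l-1,u-1}(\bar y)\ge S_{l-1,u-1}(x)=S_{l,u}(x)+S_{l,u}'(x)\ge C(x).
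\]

In each case the point of (i) that is absent from (ii) can be discarded. \qed

\section{Proof of Theorem \ref{T2}}

Now $r=\vep\mu$. Put
\[
M=\frac{1-\vep}{2\vep},\qquad x_l=\frac l{1-\vep},\qquad y_u=\frac u{1+\vep}.
\]
The positive breakpoints are the $x_l$ and $y_u$ with $l,u\ge1$. We have $x_l\le y_u$ if and only if $u-l\ge l/M$. The window at $x_l$ has width $\ce{l/M}$, and the window at $y_u$ has width $\ce{u/(M+1)}$; we refer to these as the widths of $x_l$ and $y_u$. Moreover,
\begin{equation}\label{tight}
\text{if }u=l+\ce{l/M},\text{ the window is }(l,u)\text{ throughout }[x_l,y_u],
\end{equation}
because then $y_{u-1}<x_l\le y_u<x_{l+1}$.

Lemmas \ref{xblock} and \ref{yblock} compare breakpoints of equal width. Lemmas \ref{tails} and \ref{cutoff} deal with all greater widths at once. Lemma \ref{next} is needed for part (ii).

\begin{lemma}\label{xblock}
If $l\ge1$ and $x_l$, $x_{l+1}$ have the same width, then $C(x_{l+1})\le C(x_l)$.
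\end{lemma}

\begin{proof}
Let $(l,u)$ be the window at $\mu=x_l$. We may assume $w\ge2$, so that $\mu>c-\frac12\ge\frac32$. Put $f=S_{l+1,u+1}$ and $G=G_{l+1,u+1}\le c+1$. Then $C(x_{l+1})=f(x_{l+1})$ and $x_{l+1}>\mu+1$. If $G\le\mu+1$, Lemmas \ref{shape} and \ref{shift} give $f(x_{l+1})\le f(\mu+1)\le C(\mu)$.

Otherwise $T=G-\mu\in(1,\frac32)$. By \eqref{sinh},
\[
f'(t)=\kappa\,t\cdot e^{-t}t^{c-1/2}\cdot\sinh\left(\frac m2\ln\frac Gt\right).
\]
On $[\mu,G]$ the middle factor is decreasing, while the last factor is convex and vanishes at $G$. Hence $f'(\mu+s)\le f'(\mu)(1+s/\mu)(1-s/T)$ for $0\le s\le T$. Integrating,
\[
f(G)-f(\mu)\le f'(\mu)\left(\frac T2+\frac{T^2}{6\mu}\right)\le f'(\mu).
\]
So $f(x_{l+1})\le f(G)\le f(\mu)+f'(\mu)=C(\mu)$.
\end{proof}

In the next proof, tail increments are written as integrals in the manner of \cite[Section 2.1]{SHS}, where the inequality $J_0>0$ appears.

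\begin{lemma}\label{yblock}
On any run of consecutive points $y_u$ of the same width, $C$ attains its minimum at the first or the last point.
\end{lemma}

\begin{proof}
The indices of width $w$ are the integers $u$ with $(w-1)(M+1)<u\le w(M+1)$. If $\vep\ge\frac13$, there are at most two of them. If $w=1$, then $C(y_u)=0$. So assume $\vep<\frac13$ and $m=w-1\ge1$.

Let $y_u$ and $y_{u+1}$ have width $w$, and put $s=1/(1+\vep)$, $\mu=y_u=us$ and $l=u-w\ge0$. With $f=S_{l+1,u+1}$, \eqref{ident} gives $f'=p_{u-m}-p_u$ and
\[
C(y_u)-C(y_{u+1})=f'(\mu)-\int_\mu^{\mu+s}f'(t)\,dt=p_{u-m}(\mu)J_m(u)-p_u(\mu)J_0(u),
\]
where
\[
J_k(u)=1-s\int_0^1\left(1+\frac xu\right)^{u-k}e^{-sx}\,dx .
\]
We have $J_m>J_0>1-se^{1-s}>0$. Therefore $C(y_u)-C(y_{u+1})$ has the sign of $R(u)-1$, where
\[
R(u)=P(u)\frac{J_m(u)}{J_0(u)},\qquad P(u)=\frac{p_{u-m}(us)}{p_u(us)}=\prod_{i=0}^{m-1}\frac{u-i}{us}.
\]

Suppose first that $\vep m\le2$. Since $2\vep\mu\le m+1$, we have $\vep^2\mu<1+\vep$. Also $u-m=l+1>(1-\vep)\mu$. Thus for $0\le i\le m-1$,
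\[
(u-i)(u-m+1+i)\ge u(u-m+1)>\mu^2+\mu(1+\vep-\vep^2\mu)>\mu^2 .
\]
Multiplying over $i$ gives $P(u)>1$. So $R(u)>1$, and $C$ decreases along the run.

Suppose now that $\vep m>2$, so that $m\ge7$. For real $v$ with $w\le v\le w(M+1)$,
\[
2v\le(m+1)\left(1+\frac1\vep\right)<\frac{(m+1)(m+2)}2\le m(m-1).
\]
Extending $P$ to such $v$ by its product formula, we obtain
\[
(\ln P)'(v)=\sum_{i=0}^{m-1}\frac i{v(v-i)}\ge\frac{m(m-1)}{2v^2}\ge\frac1v .
\]
Hence $P(u)/u$ is nondecreasing along the run. Next,
\[
u\,(J_m(u)-J_0(u))=s\int_0^1\left(1+\frac xu\right)^u\cdot u\left[1-\left(1+\frac xu\right)^{-m}\right]e^{-sx}\,dx .
\]
Both factors that depend on $u$ increase with $u$. For the second, this holds because $h\mapsto1-(1+xh)^{-m}$ is concave and vanishes at $0$. Since $J_0$ is positive and decreasing, $uJ_m/J_0=u+u(J_m-J_0)/J_0$ is increasing. So $R$ is increasing. The differences $C(y_u)-C(y_{u+1})$ can therefore change sign only from negative to positive, which proves the lemma.
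\end{proof}

Let $L_l=\sum_{k\le l}p_k$ and $U_u=\sum_{k\ge u}p_k$, so that $S_{l,u}=1-L_l-U_u$. The function $L_l$ is decreasing in $\mu$ and $U_u$ is increasing.

\begin{lemma}\label{tails}
Let $k\ge0$ be an integer.
\begin{enumerate}
\item[(a)] If $1\le l\le\mu$ and $\nu\ge\mu+k\sqrt{\mu/l}$, then $L_{l+k}(\nu)\le L_l(\mu)$.
\item[(b)] If $0<\mu\le u$ and $0\le\nu\le\mu+\frac{2k\mu}{u+\mu}$, then $U_{u+k}(\nu)\le U_u(\mu)$.
\end{enumerate}
In particular, $U_u(y_u)$ is nonincreasing in $u\ge1$.
\end{lemma}

The last assertion is known; see \cite[Section 2.1]{SHS}, and \cite{AS} for earlier inequalities of this kind.

\begin{proof}
By continuity we may assume $l<\mu$ in (a) and $\mu<u$ in (b).

(a) Put $s=\sqrt{\mu/l}$ and $\theta=1-s^{-2}$. For $t\ge\mu$ we have $(\ln p_l)'(t)\le-\theta$. Also $\theta s=s-1/s\ge2\ln s$. Hence
\[
L_l(\mu)-L_l(\mu+s)=\int_\mu^{\mu+s}p_l(t)\,dt\ge p_l(\mu+s)\frac{e^{\theta s}-1}\theta\ge s^2p_l(\mu+s).
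\]
Since $1<\frac{\mu+s}{l+1}\le s^2$, the right side is at least $p_{l+1}(\mu+s)$. Thus $L_{l+1}(\mu+s)\le L_l(\mu)$. The same bounds on $\frac{\mu+s}{l+1}$ show that the step can be repeated and that later steps are no longer than $s$. This proves (a).

(b) Put $\theta=u/\mu-1$ and $s=\frac{2\mu}{u+\mu}=\frac2{2+\theta}$. For $t\ge\mu$ we have $(\ln p_u)'(t)\le\theta$. Also $\theta s\le\ln(1+\theta)$. Hence
\[
U_{u+1}(\mu+s)-U_u(\mu)=\int_\mu^{\mu+s}p_u(t)\,dt-p_u(\mu)\le p_u(\mu)\left(\frac{e^{\theta s}-1}\theta-1\right)\le0 .
\]
Since $\mu/u\le s<1$, we have $\frac\mu u\le\frac{\mu+s}{u+1}<1$. So the step can be repeated, and later steps are no shorter than $s$. This proves (b).

For the last assertion, take $\mu=y_u$ and note that $y_{u+1}-y_u=\mu/u\le s$.
\end{proof}

\begin{lemma}\label{cutoff}
Let $l\ge1$ satisfy $l=\fl{wM}$, where $w=\ce{l/M}$, and put $u=l+w$. Then
\[
C(\nu)\ge\min\{C(x_l),C(y_u)\}\qquad\text{for all }\nu\ge x_l .
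\]
\end{lemma}

\begin{proof}
By \eqref{tight} and Lemma \ref{shape}, the bound holds on $[x_l,y_u]$. Let $\nu>y_u$. It suffices to find $\mu\in[x_l,y_u]$ with $C(\nu)\ge C(\mu)$. Write the window at $\nu$ as $(l',u')=(l+k,\,u+k+j)$. Then $k\ge0$, $u'>u$ and $x_{l'}\le\nu\le y_{u'}$. Put $\varphi(\mu)=\mu+k\sqrt{\mu/l}$.

If $\nu\ge\varphi(y_u)$, Lemma \ref{tails} gives $L_{l'}(\nu)\le L_l(y_u)$ and $U_{u'}(\nu)\le U_{u'}(y_{u'})\le U_u(y_u)$. So we can take $\mu=y_u$.

Otherwise $k\ge1$. Since $\nu\ge x_{l'}=x_l+kx_l/l\ge\varphi(x_l)$, there is $\mu\in[x_l,y_u]$ with $\varphi(\mu)=\nu$. Lemma \ref{tails}(a) gives $L_{l'}(\nu)\le L_l(\mu)$. To treat the upper tail we show that
\begin{equation}\label{arith}
kw\le2jl .
\end{equation}
From $x_{l'}\le y_{u'}$ we get $l+k\le(w+j)M$. As $l+1>wM$, this forces $j\ge1$. If $M\ge1$, then
\[
k\le\fl{(w+j)M}-\fl{wM}\le j\ce M\le2j\fl M\qquad\text{and}\qquad w\fl M\le l .
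\]
If $M<1$, then
\[
j\ge\ce{(l+k)/M}-\ce{l/M}\ge k\fl{1/M}\qquad\text{and}\qquad w\le l\ce{1/M}\le2l\fl{1/M}.
\]
In both cases \eqref{arith} follows.

The function $(u+t)/\sqrt t$ decreases on $(0,u]$, and $l<\mu<u$. By \eqref{arith},
\[
\frac{u+\mu}{2\sqrt{l\mu}}\le\frac{u+l}{2l}=1+\frac w{2l}\le\frac{k+j}k .
\]
Equivalently, $\nu-\mu=k\sqrt{\mu/l}\le\frac{2(k+j)\mu}{u+\mu}$. Lemma \ref{tails}(b) now gives $U_{u'}(\nu)\le U_u(\mu)$, and so $C(\nu)\ge C(\mu)$.
\end{proof}

\begin{lemma}\label{next}
If $\vep\mu>7/2$ and $u=\ce{(1+\vep)\mu}$, then $C(\mu)\ge C(y_u)$.
\end{lemma}

\begin{proof}
Let $(l,u)$ be the window at $\mu$. By \eqref{window}, $w\ge8$. Put $\nu=y_u\in[\mu,\mu+1)$. Since $C(\nu)\le S_{l,u}(\nu)$, it suffices to show $S_{l,u}(\nu)\le S_{l,u}(\mu)$. If $\mu\ge c$, this follows from Lemma \ref{shape}.

Otherwise $d=c-\mu\in(0,\frac12)$. From $l\le(1-\vep)\mu$ we obtain $\vep\mu\le w/2-d$ and $u-(1+\vep)\mu\ge2d$. The latter gives $\nu-\mu\ge2d(1-\vep)$. Therefore
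\[
\mu\nu\ge c^2-d^2-2d\vep\mu\ge c^2-d(w-d)\ge c^2-\frac w2+\frac14\ge c^2-\frac{w(w-2)}{12}\ge G_{l,u}^2,
\]
where the fourth inequality uses $w\ge8$. Also $\mu+\nu<2c+1$, so Lemma \ref{reflect} applies.
\end{proof}

To complete the proof of the theorem, put
\[
l_0=\ce{(1-\vep)A},\quad u_0=\ce{(1+\vep)A},\quad w=\ce{l_0/M},\quad l_1=\fl{wM},\quad u_1=l_1+w .
\]
Then $l_1\ge l_0\ge1$, all $x_l$ with $l_0\le l\le l_1$ have width $w$, and $nb_n=y_{u_1}$. The bounds on $b_n$ follow from
\[
A\le x_{l_1}\le y_{u_1}\le\frac w{2\vep}<x_{l_0}+\frac1{2\vep}<A+\frac1{1-\vep}+\frac1{2\vep}.
\]
By Lemma \ref{cutoff} with $l=l_1$, the minimum over $[A,B]$ equals the minimum over $[A,n\beta]$. By Lemma \ref{reduce}, it remains to examine the breakpoints in $[A,n\beta]$.

The points $x_l$ in this interval have $l_0\le l\le l_1$. By Lemma \ref{xblock}, only the last of them is needed.

The points $y_u$ in this interval have $u_0\le u\le u_1$. If $u_0\le u\le l_0+w-1$, then $A\le y_u<x_{l_0}$, so the window at $y_u$ is $(l_0-1,u)$. Over these indices both $L_{l_0-1}(y_u)$ and $U_u(y_u)$ are nonincreasing, whence $C(y_u)\ge C(y_{u_0})$. If $\max\{u_0,l_0+w-1\}\le u\le u_1$, then $y_u$ has width $w$, by \eqref{tight} and the window just found. By Lemma \ref{yblock}, only $y_{u_0}$ and the last $y_u$ in $[A,n\beta]$ are needed. This proves (i).

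If $b\ge b_n$, the set in (i), multiplied by $n$, is $\{A,y_{u_0},x_{l_1},y_{u_1}\}$. If also $\vep A>7/2$, Lemma \ref{next} gives $C(A)\ge C(y_{u_0})$ and $C(x_{l_1})\ge C(y_{u_1})$. This proves (ii). \qed

\section{Proof of Theorem \ref{T4}}

Call $n$ \emph{sufficient} if the coverage probability exceeds $1-\de$ on all of $[a,b]$. Throughout, $\vep$ is small and implied constants depend only on the fixed parameters. Put $\Psi=2\Phi-1$. The first lemma is a classical type of estimate: for a nearly centered window, the term of order $\mu^{-1/2}$ in the normal approximation vanishes.

\begin{lemma}\label{normal}
Uniformly over all windows and all $\mu>0$ with $|\mu-c|\le\frac12$,
\[
S_{l,u}(\mu)=\Psi\left(\frac m{2\sqrt\mu}\right)+O\left(\frac1\mu\right).
\]
\end{lemma}

\begin{proof}
By Fourier inversion,
\begin{align*}
S_{l,u}(\mu)&=\frac1\pi\int_0^\pi e^{-\mu(1-\cos\theta)}\cos(\mu\sin\theta-c\theta)\,\frac{\sin(m\theta/2)}{\sin(\theta/2)}\,d\theta,\\
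\Psi\left(\frac m{2\sqrt\mu}\right)&=\frac1\pi\int_0^\infty e^{-\mu\theta^2/2}\,\frac{\sin(m\theta/2)}{\theta/2}\,d\theta .
\end{align*}
On $(0,\pi]$ we have $1-\cos\theta\ge\theta^2/5$ and $1/\sin(\theta/2)-2/\theta=O(\theta)$, as well as
\[
0\le e^{-\mu(1-\cos\theta)}-e^{-\mu\theta^2/2}\le\frac{\mu\theta^4}{24}e^{-\mu\theta^2/5},\qquad
1-\cos(\mu\sin\theta-c\theta)\le\frac12\left(\frac\theta2+\frac{\mu\theta^3}6\right)^2 .
\]
Since $|\sin(m\theta/2)|\le1$, the integrands differ there by $O((\theta+\mu\theta^3+\mu^2\theta^5)e^{-\mu\theta^2/5})$, and this has integral $O(1/\mu)$. The range $\theta>\pi$ contributes at most $\int_0^\infty\theta e^{-\mu\theta^2/2}d\theta=1/\mu$.
\end{proof}

\begin{lemma}\label{small}
For each criterion there is $\eta>0$ such that, for all small $\vep$, no $n\le\eta\vep^{-2}$ is sufficient.
\end{lemma}

\begin{proof}
Fix an irrational $\lm\in(a,b)$. By \eqref{window} and Lemma \ref{normal}, the coverage probability at $\lm$ is $O(\vep\sqrt n+1/\sqrt n)$. For suitable constants $n_0$ and $\eta$, this is less than $1-\de$ when $n_0\le n\le\eta\vep^{-2}$. For each $n<n_0$, the number $n\lm$ is not an integer, so the coverage probability at $\lm$ is zero once $\vep$ is small.
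\end{proof}

Since $N_j$ has exact order $\vep^{-2}$, we may decrease $\eta$ so that $N_j>\eta\vep^{-2}$. From now on $n>\eta\vep^{-2}$. We use repeatedly that $x\mapsto\Psi(\sqrt x)$ is increasing, equals $1-\de$ at $x=z^2$, and has a positive derivative there.

\paragraph{Absolute error.}
Put $m=\ce{2n\vep}-1\ge1$ and write $n=m/(2\vep)+t$, so that $0<2\vep t\le1$. The least $n$ with a given $m$ is $N_m$, and it has $t\le1$.

The three points of Theorem \ref{T1}(i) correspond to $\mu\in(nb-1,nb]$. Two of them are breakpoints, with windows of width $m+1$, and the window at $nb$ is at least as wide. Also $|\partial_\mu\Psi(m/(2\sqrt\mu))|\le1/\mu$. By Lemma \ref{normal},
\begin{equation}\label{worst}
\min_{\mu\in[A,B]}C(\mu)=\Psi\left(\frac m{2\sqrt{nb}}\right)+O(\vep^2).
\end{equation}
Now
\[
\frac{m^2}{4nb}=\frac{z^2}\tau\cdot\frac{m^2}{m+2\vep t},\qquad m-2\vep t\le\frac{m^2}{m+2\vep t}\le m-\vep t .
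\]
Hence there is a constant $K_1$ such that
\begin{equation}\label{test}
\begin{array}{ll}
n\text{ is sufficient}&\text{if }m-2\vep t>\tau+K_1\vep,\\
n\text{ is not sufficient}&\text{if }m-\vep t<\tau-K_1\vep .
\end{array}
\end{equation}
Thus no $n$ with $m\le j-1$ is sufficient, while $N_{j+1}$ is sufficient.

It remains to consider $m=j$. Put $K=2K_1+2$. If $j-\tau>(K_1+2)\vep$, then $N_j$ is sufficient. If $\tau-j>K_1\vep$, no $n$ with $m=j$ is sufficient. In the remaining case, a sufficient $n$ with $m=j$ has $t\le K$. This proves (i) and (ii).

\paragraph{Relative error.}
Let $v_w=\fl{w(M+1)}/(1+\vep)$ be the last point $y_u$ of width $w$, and let $v_w^-=v_{w-1}+1/(1+\vep)$ be the first. Then $w/(2\vep)-1<v_w\le w/(2\vep)$. Uniformly in $w\ge j+1$,
\begin{equation}\label{ends}
\frac{(w-1)^2}{4v_w}=\frac\vep2\,(w-2+O(\vep)),\qquad \frac{(w-1)^2}{4v_w^-}=\frac\vep2\,(w-1+O(\vep)).
\end{equation}
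Here $z^2=\vep\tau/2$, and the error in Lemma \ref{normal} at these points is $O(\vep^2)$. So there is a constant $K_2$ such that, for $w\ge j+1$,
\[
C(v_w)>1-\de\ \text{ if }w-2>\tau+K_2\vep,\qquad C(v_w)<1-\de\ \text{ if }w-2<\tau-K_2\vep .
\]
In the same way, $C(v_w^-)>1-\de$ for all $w\ge j+2$.

Let $i$ be the largest integer with $C(v_i)\le1-\de$. Then $i\in\{j+1,j+2\}$, and $i=\ce\tau+1$ if $|\tau-j|>K_2\vep$. For each $w>i$, both $C(v_w^-)$ and $C(v_w)$ exceed $1-\de$. By Lemma \ref{yblock}, $C(y_u)>1-\de$ whenever $y_u>v_i$. By Lemma \ref{next}, $C(\mu)>1-\de$ for all $\mu>v_i$.

Since $n>\eta\vep^{-2}$, we have $b_n\le b$. By Theorem \ref{T2}, the minimum of $C$ over $[na,nb]$ equals its minimum over $[na,\infty)$. Therefore $n$ is sufficient if and only if $na>v_i$. The minimum sample size is $\fl{v_i/a}+1=N_{i-1}$, which proves (i) and (ii).

\paragraph{Mixed error.}
A sample size is sufficient if and only if it is sufficient both for the absolute margin $\vep_a$ on $[a,\lm_0]$ and for the relative margin $\vep$ on $[\lm_0,b]$. The two problems have the same $\tau$. Let $i$ be as in the preceding paragraph.

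The sample size $n=N_{i-1}=\fl{i/(2\vep_a)}+1$ satisfies $n\lm_0>i/(2\vep)\ge v_i$. In \eqref{test}, applied with the margin $\vep_a$, it has $m=i\ge j+1$ and $t\le1$. So it is sufficient. Any smaller sufficient $n$ satisfies
\[
\frac i{2\vep}-1<v_i<n\lm_0\le\frac i{2\vep},
\]
and is therefore within $1+1/\lm_0$ of $N_{i-1}$. This proves (ii).

For such an $n$ we have $\ce{2n\vep_a}-1=i-1$ and, as in \eqref{ends},
\[
\frac{(i-1)^2}{4n\lm_0}=\frac\vep2\,(i-2+O(\vep)).
\]
If $|\tau-j|>K\vep$ with $K\ge K_2$, then $i-2=\fl\tau<\tau-K\vep$. For $K$ large enough, \eqref{worst} then shows that the minimum coverage probability on $[a,\lm_0]$ is below $1-\de$. So no smaller $n$ is sufficient, which proves (i). \qed

\end{document}
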